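\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{CDMA as Gradient Descent: A Short Convergence Proof\\ for Cross-Device Federated Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated minimax training on mobile devices has to work with a small sample of the clients in each round. Xie, Zhang, Shen, Liu and Qian showed that their algorithm CDMA-ADA finds an $\varepsilon$-stationary point of a nonconvex-P{\L} problem in $\tilde O(\varepsilon^{-3})$ such rounds. In this paper, we give a short, self-contained proof of their theorem, with the original step sizes and the full dependence on every parameter. After the primal variable is rescaled, descent-ascent becomes gradient descent on one function, up to a relative error smaller than one. The theorem then follows by adding two scalar recursions. The same argument gives the sharper rate under Hessian similarity. For that rate, the original proof uses a weak concavity condition that its statement omits. We need this condition only in the dual variable, and we show by an example that it cannot be dropped.
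\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and AUC maximization all lead to minimax problems. When the data are spread over many unreliable devices, the server hears from only a few of them at a time, and the number of communication rounds is the main cost. \citet{xie} designed Cross-Device Minimax Averaging (CDMA) for this situation. Their main result concerns the version with recursive momentum, CDMA-ADA, and bounds its number of rounds by $\tilde O(\varepsilon^{-3})$. It is Theorem~3 of their paper. They derive it from Theorem~4 of their appendix, which also shows that local steps save communication when the clients have similar Hessians.

The published proof follows six quantities at once: the primal gap, the dual gap, two client drifts and two estimation errors. They are combined with weights that change at every local step, and eight resulting coefficients have to be bounded.

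In this paper, we remove the minimax structure before analyzing the algorithm. Let $f$ be the objective and $\Phi(x)=\max_y f(x,y)$. The descent-ascent field $(\nabla_xf,-\nabla_yf)$ and the gradient of $2\Phi-f$ have the same dual component. Their primal components differ by $2(\nabla_xf-\nabla\Phi)$. In the coordinates that make the two step sizes equal, this difference is at most $\sqrt{3/8}$ times the norm of that gradient. What remains is an analysis of inexact gradient descent. Our contributions are the following.
\begin{enumerate}
\item We prove the guarantee for CDMA-ADA from three short lemmas. Neither the dual gap nor the drift needs a recursion, and no outside result on minimax problems or P{\L} functions is used.
\item We obtain the rate under Hessian similarity assuming weak concavity in $y$ alone, where the original proof assumes it in $(x,y)$. The condition is therefore automatic for nonconvex-strongly-concave problems.
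\item We show that this sharper rate is false if weak concavity is omitted altogether. The convergence proof does not depend on this example.
\end{enumerate}

\paragraph{Notation.} We write $z=(x,y)\in\R^p\times\R^q$. Norms are Euclidean, or operator norms for matrices. The symbol $\avg$ is the arithmetic mean over the indices shown, and $\tilde O$ hides a factor logarithmic in $T$ or $1/\varepsilon$.

\section{Related Works}

\paragraph{Single-machine minimax analyses.}
\citet{nouiehed} and \citet{lin} view descent-ascent as inexact descent on $\Phi$ and control the dual error separately. The differentiability of $\Phi$ under the P{\L} condition, which we reprove, is due to the former. Potentials of the form $\Phi+\lambda(\Phi-f)$ appear in \citet{yang20,yang22} and in \citet{xie}, and ours is the case $\lambda=1$. What we add is the pointwise comparison of its full gradient with the update field. In a related spirit, \citet{hu} recast strongly concave minimax problems as minimization in both variables, using a different function. Gradient descent with relative error is classical \citep{polyak}. \citet{ha} shows that descent-ascent needs a step size ratio of order $\kappa^2$ on nonconvex-P{\L} problems with condition number $\kappa$.

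\paragraph{Federated analyses.}
The closest work is \citet{xie}, and we know of no other proof of their theorem. \citet{sharma} and \citet{wu} analyze different federated minimax algorithms under full participation. Our tools for minimization are standard. The estimator recursion and its weighting by an inverse step size come from \citet{storm}. The descent inequality that retains the squared step is used, for example, by \citet{page}. The use of Hessian similarity for corrected local steps, and of weak convexity for averaging, follows \citet{mime}, as does the original proof. \citet{murata} avoid averaging by keeping one random local model.

\section{Problem Setting and Algorithm}

Let $\cD$ be a distribution on finitely many clients. The problem is
\[
\min_{x\in\R^p}\max_{y\in\R^q} f(x,y),\qquad f=\E_{i\sim\cD}f_i,\qquad f_i=\frac1{n_i}\sum_{j=1}^{n_i}F_i(\,\cdot\,;\zeta_{i,j}).
\]
For a minibatch $\cB$ of client $i$, let $F_i(\,\cdot\,;\cB)$ be the mean loss over $\cB$. Round $t$ of CDMA-ADA starts at $z_t$ and has two phases, each involving $S_t\ge S$ clients.

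\smallskip\noindent\textbf{(i) Gradient collection phase.}
With $\bar f_t=\avg_{i\in\cS'_t}f_i$ the mean loss of the responding clients, the server forms $m_0=\nabla\bar f_0(z_0)$ and
\begin{equation}\label{eq:momentum}
m_t=\nabla\bar f_t(z_t)+(1-\alpha_t)\bigl(m_{t-1}-\nabla\bar f_t(z_{t-1})\bigr),\qquad t\ge1.
\end{equation}

\noindent\textbf{(ii) Parameter update phase.}
Each client $i$ of a second group $\cS_t$ starts from $z_{t,i}^{(0)}=z_t$. For $k=0,\dots,K-1$ it picks a minibatch $\cB$ and computes
\begin{equation}\label{eq:local}
\begin{aligned}
d_{t,i}^{(k)}&=m_t+\nabla F_i(z_{t,i}^{(k)};\cB)-\nabla F_i(z_t;\cB),\\
z_{t,i}^{(k+1)}&=z_{t,i}^{(k)}-\operatorname{diag}(\eta_tI_p,-\gamma_tI_q)\,d_{t,i}^{(k)}.
\end{aligned}
\end{equation}
The round ends with $z_{t+1}=\avg_{i\in\cS_t}z_{t,i}^{(K)}$.

\section{Convergence Analysis}\label{sec:analysis}

We state the results here and prove them in Appendix~\ref{app:proofs}. The standing assumptions are those of \citet{xie}.

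\begin{assumption}[Bounded gradient dissimilarity]\label{as:var}
At every $z$, we have $\E_{i\sim\cD}\|\nabla_xf_i-\nabla_xf\|^2\le\sigma_1^2$ and $\E_{i\sim\cD}\|\nabla_yf_i-\nabla_yf\|^2\le\sigma_2^2$, where $\sigma_1,\sigma_2>0$.
\end{assumption}

\begin{assumption}[Lipschitz continuous gradients]\label{as:smooth}
Every $\nabla F_i(\,\cdot\,;\zeta_{i,j})$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Polyak-{\L}ojasiewicz (P{\L}) condition]\label{as:pl}
The maximum $\Phi(x)=\max_yf(x,y)$ is attained, and $\|\nabla_yf(z)\|^2\ge2\mu(\Phi(x)-f(z))$ for all $z$, where $\mu>0$.
\end{assumption}

As in the original analysis, $\kappa:=L/\mu\ge1$, the value $\Phi^*:=\inf\Phi$ is finite, and the responding clients are fresh independent draws from $\cD$. Put
\[
\Delta=\Phi(x_0)-\Phi^*+\tfrac17\bigl(\Phi(x_0)-f(z_0)\bigr),\qquad \sigma^2=\sigma_1^2/\kappa^2+\sigma_2^2 .
\]
The quantity to be bounded is
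\[
\Err_T=\frac1T\sum_{t=0}^{T-1}\E\avg_{i\in\cS_t,\,0\le k<K}\|\nabla\Phi(x_{t,i}^{(k)})\|^2 .
\]

\subsection{Analysis of CDMA-ADA}

Fix numerical constants $A\ge1024$ and $0<a\le A^{-1/2}$. Given $\delta\ge\mu$, we use the schedule
\begin{equation}\label{eq:schedule}
\gamma_t=\min\Bigl\{\frac1{2L},\ \frac a{\delta K},\ \frac1K\Bigl(\frac{S\Delta}{\delta^2\sigma^2(t+1)}\Bigr)^{1/3}\Bigr\},\qquad
\eta_t=\frac{\gamma_t}{12\kappa^2},\qquad \alpha_t=A(\delta K\gamma_t)^2 .
\end{equation}
The admissible pair $A=200000$, $a=5.78\cdot10^{-4}$ gives exactly the schedule of \citet{xie}, who write $L_f,\hat{\mathcal L}_0,\hat\delta$ for our $L,\Delta,\delta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:var}--\ref{as:pl} hold, let $S\ge\sigma^2/(L\Delta)$, and use \eqref{eq:schedule} with $\delta=L$. Then for all $K,T\ge1$,
\[
\Err_T=O\Bigl(\kappa^2\ln(T+1)\Bigl[\frac{L\Delta}T+\frac{(L\Delta\sigma)^{2/3}}{S^{1/3}T^{2/3}}\Bigr]\Bigr),
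\]
with a constant that depends only on $A$ and $a$.
\end{theorem}

This is Theorem~3 of \citet{xie}, whose extra factor $1+1/K$ lies between $1$ and $2$. With $L,\Delta,\sigma_1,\sigma_2$ held fixed, it gives $\Err_T\le\varepsilon^2$ after $\tilde O(\kappa^2/\varepsilon^2+\kappa^3/(S^{1/2}\varepsilon^3))$ rounds.

\subsection{Analysis under Bounded Hessian Dissimilarity}

A smaller $\delta$ can be used under two further conditions. For $\delta=L$, both follow from Assumption~\ref{as:smooth}.

\begin{assumption}[Bounded Hessian dissimilarity]\label{as:sim}
Every $\nabla F_i(\,\cdot\,;\zeta_{i,j})-\nabla f$ is $2\delta$-Lipschitz.
\end{assumption}

\begin{assumption}[Weak concavity in $y$]\label{as:weak}
For every $x$, the function $y\mapsto f(x,y)-\frac\delta2\|y\|^2$ is concave.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:var}--\ref{as:weak} hold with $\delta\ge\mu$, and use \eqref{eq:schedule}. Put $M=\max\{2L/(\delta K),1/a\}$ and suppose that $B:=S\delta\Delta/\sigma^2\ge1$. Then for all $K,T\ge1$,
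\begin{equation}\label{eq:general}
\Err_T\le\frac{192\,\kappa^2\delta\Delta}{T}\,\max\Bigl\{M,\Bigl(\frac TB\Bigr)^{1/3}\Bigr\}\Bigl(7+\frac MB+16A\ln(T+1)\Bigr).
\end{equation}
\end{theorem}

Multiplying out \eqref{eq:general} gives
\[
\Err_T=\tilde O\Bigl(\frac{\kappa^2M\delta\Delta}T+\frac{\kappa^2(\delta\Delta\sigma)^{2/3}}{S^{1/3}T^{2/3}}+\frac{\kappa^2\sigma^2M}{SB^{1/3}T^{2/3}}+\frac{\kappa^2\sigma^2M^2}{ST}\Bigr).
\]
Let $c=\delta/\mu$, so that $\delta=cL/\kappa$ and $M=O(1+\kappa/(cK))$. After the factor $B^{-1/3}\le1$ is dropped, this is the bound in Theorem~4 of \citet{xie}, term by term. If we keep that factor, the third term is at most $M$ times the second. For $\varepsilon\le1$ and fixed $L,\Delta,\sigma_1,\sigma_2$, the number of rounds is therefore
\[
\tilde O\Bigl(\frac\kappa{\varepsilon^2}\Bigl(\frac\kappa K+c\Bigr)+\Bigl(1+\frac\kappa{cK}\Bigr)^2\frac{c\kappa^2}{S^{1/2}\varepsilon^3}\Bigr).
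\]
The original count has the third power of $1+\kappa/(cK)$.

Assumption~\ref{as:weak} is not listed in their Theorem~4, but their proof of it introduces the stronger condition that $f$ is $\delta$-weakly concave jointly in $(x,y)$. Some condition of this kind is necessary.

\begin{proposition}\label{prop:example}
There are a two-client instance satisfying Assumptions~\ref{as:var}--\ref{as:sim} with $\mu\le\delta\le L$, a starting point, and $\nu>0$ such that the schedule \eqref{eq:schedule} gives $\liminf_{K,S\to\infty}\Err_T\ge\nu^2$ for every $T$.
\end{proposition}

In the same limit, both \eqref{eq:general} and the original bound are $\tilde O(1/T)$. Hence neither holds under Assumptions~\ref{as:var}--\ref{as:sim} alone. Theorem~\ref{thm:main} is unaffected. Table~\ref{tab} compares the two convergence proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{xie} & This paper\\
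\midrule
Quantities with their own recursion & six & two\\
Weights depending on the local step & $(1+2/K)^{K-k}$ & none\\
Imported facts & smoothness of $\Phi$, quadratic growth & none\\
Weak concavity when $\delta<L$ & in $(x,y)$ & in $y$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs for CDMA-ADA.}\label{tab}
\end{table}

\section{Conclusion and Future Work}

In suitable coordinates, CDMA-ADA is an inexact gradient method for $2\Phi-f$, and its guarantees follow from the usual estimates for minimization. The lemma behind this view concerns only the objective, so it may also shorten the analyses of decentralized or compressed descent-ascent methods. We have not determined whether the logarithm in \eqref{eq:general} is necessary for the schedule \eqref{eq:schedule}.

\appendix

\section{Deferred Analysis}\label{app:proofs}

\subsection{Additional Notation and the Key Lemma}

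Throughout this appendix, the hypotheses of Theorem~\ref{thm:general} are in force. Let $\rho=1/(\sqrt{12}\,\kappa)$. To each point $z=(x,y)$ we attach the point $w=(x/\rho,y)$, with the same indices, and we define
\[
V(w)=2\Phi(x)-f(x,y)-\Phi^*\ge0,\qquad Q=\operatorname{diag}(\rho I_p,-I_q).
\]
Then $\|Q\|\le1$ and $\|z'-z\|\le\|w'-w\|$. Since $\eta_t=\rho^2\gamma_t$, the local step in \eqref{eq:local} is $w\mapsto w-\gamma_tQd$. The next lemma contains everything we use about the minimax structure.

\begin{lemma}\label{lem:geometry}
The functions $\Phi$ and $V$ are differentiable, and for all $w,w'$,
\begin{gather}
\|Q\nabla f(z)-\nabla V(w)\|^2\le\tfrac38\|\nabla V(w)\|^2,\qquad \|\nabla\Phi(x)\|^2\le24\kappa^2\|\nabla V(w)\|^2,\label{eq:relative}\\
-\delta\|w'-w\|^2\le V(w')-V(w)-\langle\nabla V(w),w'-w\rangle\le\tfrac L2\|w'-w\|^2.\label{eq:curvature}
\end{gather}
\end{lemma}

\begin{proof}
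Write $z'=(x+s,y+r)$ and $R_f=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$. By smoothness, $|R_f|\le\frac L2(\|s\|^2+\|r\|^2)$. If $y^*$ maximizes $f(x,\cdot)$, then $\nabla_yf(x,y^*)=0$, so the P{\L} condition gives
\[
0\le\Phi(x+s)-f(x+s,y^*)\le\tfrac1{2\mu}\|\nabla_yf(x+s,y^*)\|^2\le\tfrac{L\kappa}2\|s\|^2 .
\]
Hence $\nabla\Phi(x)$ exists and equals $\nabla_xf(x,y^*)$, and
\[
-\tfrac L2\|s\|^2\le R_\Phi:=\Phi(x+s)-\Phi(x)-\langle\nabla\Phi(x),s\rangle\le\tfrac{L(\kappa+1)}2\|s\|^2 .
\]

\emph{Proof of \eqref{eq:relative}.} Put $b=\nabla\Phi(x)-\nabla_xf(z)$ and $v=\nabla_yf(z)$. The P{\L} condition at $z$ and the bounds on $R_\Phi,R_f$ give
\[
0\le\Phi(x+s)-f(z')\le\frac{\|v\|^2}{2\mu}+\langle b,s\rangle-\langle v,r\rangle+\frac{L(\kappa+2)}2\|s\|^2+\frac L2\|r\|^2 .
\]
Taking $s=-b/(L(\kappa+2))$ and $r=v/L$, we get
\[
\|b\|^2\le(\kappa+2)(\kappa-1)\|v\|^2\le\tfrac98\kappa^2\|v\|^2,
\]
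where the last step is $(\kappa-4)^2\ge0$. Thus $\|2\rho b\|^2\le\frac38\|v\|^2$. Now
\[
\nabla V(w)=\bigl(\rho(\nabla\Phi(x)+b),\,-v\bigr),\qquad Q\nabla f(z)=\bigl(\rho(\nabla\Phi(x)-b),\,-v\bigr),
\]
which gives the first inequality. The second follows from
\[
\rho^2\|\nabla\Phi(x)\|^2\le2\|\rho(\nabla\Phi(x)+b)\|^2+2\|\rho b\|^2\le2\|\nabla V(w)\|^2 .
\]

\emph{Proof of \eqref{eq:curvature}.} Let $s,r$ be arbitrary again. The middle expression is $2R_\Phi-R_f$, and $\|w'-w\|^2=12\kappa^2\|s\|^2+\|r\|^2$. The upper bound holds because $2R_\Phi-R_f\le\frac L2((2\kappa+3)\|s\|^2+\|r\|^2)$. For the lower bound, move first in $y$, using Assumption~\ref{as:weak}, and then in $x$, using smoothness. This gives $R_f\le\frac\delta2\|r\|^2+L\|r\|\|s\|+\frac L2\|s\|^2$. Since $L=\mu\kappa\le\delta\kappa$,
\[
R_f-2R_\Phi\le\tfrac\delta2\|r\|^2+\delta\kappa\|r\|\|s\|+\tfrac32\delta\kappa\|s\|^2\le\delta\bigl(\|r\|^2+2\kappa^2\|s\|^2\bigr).\qedhere
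\]
\end{proof}

\subsection{Proofs of the Theorems in Section~\ref{sec:analysis}}

Put $\theta_t=\delta K\gamma_t$. The schedule \eqref{eq:schedule} then reads
\begin{equation}\label{eq:theta}
\theta_t^{-3}=\max\{M^3,(t+1)/B\},\qquad \alpha_t=A\theta_t^2 .
\end{equation}
So $\theta_t$ is nonincreasing, $\theta_0=1/M\le a\le1/32$, and $\alpha_t\le1$. Let $\xi_t=Q(m_t-\nabla f(z_t))$. With averages over $i\in\cS_t$ and $0\le k<K$, define
\[
V_t=\E V(w_t),\quad E_t=\E\|\xi_t\|^2,\quad G_t=\E\avg_{i,k}\|\nabla V(w_{t,i}^{(k)})\|^2,\quad D_t=\E\avg_{i,k}\|Qd_{t,i}^{(k)}\|^2 .
\]
A client takes at most $K$ steps from $w_t$, and $w_{t+1}$ is the mean of the endpoints. The Cauchy--Schwarz inequality therefore bounds every displacement within a round:
\begin{equation}\label{eq:drift}
\delta^2\,\E\avg_i\|w_{t,i}^{(k)}-w_t\|^2\le\theta_t^2D_t\quad(0\le k\le K),\qquad \delta^2\,\E\|w_{t+1}-w_t\|^2\le\theta_t^2D_t .
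\end{equation}
The first recursion describes the progress of one round.

\begin{lemma}\label{lem:round}
$\displaystyle \delta V_{t+1}\le\delta V_t-\frac{\theta_t}8(G_t+D_t)+2\theta_tE_t$.
\end{lemma}

\begin{proof}
Consider a local step from $w$ with direction $d$. By \eqref{eq:local} and Assumption~\ref{as:sim}, we have $\|Qd-Q\nabla f(z)\|\le\|\xi_t\|+2\delta\|w-w_t\|$. Together with \eqref{eq:relative}, this gives
\[
\|Qd-\nabla V(w)\|^2\le\tfrac34\|\nabla V(w)\|^2+4\|\xi_t\|^2+16\delta^2\|w-w_t\|^2 .
\]
By the upper bound in \eqref{eq:curvature} and $L\gamma_t\le\frac12$,
\begin{align*}
\frac{V(w-\gamma_tQd)-V(w)}{\gamma_t}
&\le-\langle\nabla V(w),Qd\rangle+\tfrac14\|Qd\|^2\\
&=-\tfrac12\|\nabla V(w)\|^2-\tfrac14\|Qd\|^2+\tfrac12\|Qd-\nabla V(w)\|^2\\
&\le-\tfrac18\|\nabla V(w)\|^2-\tfrac14\|Qd\|^2+2\|\xi_t\|^2+8\delta^2\|w-w_t\|^2 .
\end{align*}
Sum over the $K$ steps, average over the clients, and apply \eqref{eq:drift}:
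\[
\delta\,\E\avg_iV(w_{t,i}^{(K)})\le\delta V_t+\theta_t\bigl(-\tfrac18G_t-\tfrac14D_t+2E_t+8\theta_t^2D_t\bigr).
\]
Next, average the lower bound in \eqref{eq:curvature} over $w'=w_{t,i}^{(K)}$, with $w=w_{t+1}$. The linear terms cancel. Since the mean minimizes the mean squared distance,
\[
V(w_{t+1})\le\avg_iV(w_{t,i}^{(K)})+\delta\avg_i\|w_{t,i}^{(K)}-w_t\|^2 .
\]
By \eqref{eq:drift}, passing to $\delta V_{t+1}$ thus adds at most $\theta_t^2D_t$. The lemma follows from $\theta_t+8\theta_t^2\le\frac18$.
\end{proof}

The second recursion is the usual one for recursive momentum \citep{storm}.

\begin{lemma}\label{lem:momentum}
$\displaystyle \frac{E_{t+1}}{\theta_{t+1}}\le\frac{E_t}{\theta_t}-\frac A4\theta_tE_t+16\theta_tD_t+\frac{2A^2\delta\Delta}{t+2}$, and $\displaystyle E_0\le\frac{\delta\Delta}B$.
\end{lemma}

\begin{proof}
Let $e_t(z)=Q(\nabla\bar f_t(z)-\nabla f(z))$. For fixed $z$, and given the rounds before $t$, it has mean zero and mean square at most $\sigma^2/S=\delta\Delta/B$, by Assumption~\ref{as:var}. This bounds $E_0$, as $\xi_0=e_0(z_0)$. Writing $\alpha=\alpha_{t+1}$, we get from \eqref{eq:momentum}
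\begin{equation}\label{eq:xi}
\xi_{t+1}=(1-\alpha)\xi_t+\alpha e_{t+1}(z_{t+1})+(1-\alpha)\bigl(e_{t+1}(z_{t+1})-e_{t+1}(z_t)\bigr).
\end{equation}
The last two terms have mean zero given rounds $0,\dots,t$, and $e_{t+1}$ is $2\delta$-Lipschitz by Assumption~\ref{as:sim}. Hence, by \eqref{eq:drift},
\begin{equation}\label{eq:E}
E_{t+1}\le(1-\alpha)^2E_t+2\alpha^2\delta\Delta/B+8\theta_t^2D_t .
\end{equation}
Since $B\ge1$, \eqref{eq:theta} gives $\theta_{t+1}^{-3}\le\theta_t^{-3}+1$. Therefore
\[
\theta_{t+1}/\theta_t\ge(\theta_{t+1}/\theta_t)^3\ge1-\theta_{t+1}^3\ge\max\{1-\alpha,\tfrac12\}.
\]
Now divide \eqref{eq:E} by $\theta_{t+1}$ and use
\[
\frac{(1-\alpha)^2}{\theta_{t+1}}\le\frac{1-\alpha}{\theta_t}\le\frac1{\theta_t}-\frac A4\theta_t,\qquad
\frac{\alpha^2}{\theta_{t+1}}=A^2\theta_{t+1}^3\le\frac{A^2B}{t+2},\qquad
\frac{\theta_t^2}{\theta_{t+1}}\le2\theta_t.\qedhere
\]
\end{proof}

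\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $P_t=\delta V_t+8E_t/(A\theta_t)\ge0$, where $E_T$ is defined by imagining one more collection phase with $S$ clients. Add $8/A$ times Lemma~\ref{lem:momentum} to Lemma~\ref{lem:round}. The terms $\theta_tE_t$ cancel, and the coefficient of $\theta_tD_t$ is $128/A-1/8\le0$. So
\[
\frac{\theta_t}8G_t\le P_t-P_{t+1}+\frac{16A\delta\Delta}{t+2}.
\]
Since $V_0\le7\Delta$ and $\theta_0=1/M$, we have $P_0\le\delta\Delta(7+M/B)$. Summing over $t<T$ gives
\[
\frac{\theta_{T-1}}8\sum_{t<T}G_t\le\delta\Delta\Bigl(7+\frac MB+16A\ln(T+1)\Bigr).
\]
Finally, $\Err_T\le\frac{24\kappa^2}T\sum_{t<T}G_t$ by \eqref{eq:relative}, and $1/\theta_{T-1}=\max\{M,(T/B)^{1/3}\}$ by \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\delta=L$, Assumptions~\ref{as:sim} and~\ref{as:weak} hold, $B\ge1$, and $M=1/a$ is a constant. Substitute these into \eqref{eq:general}, noting that $L\Delta B^{-1/3}=(L\Delta\sigma)^{2/3}S^{-1/3}$.
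\end{proof}

\section{Discussion of Assumption~\ref{as:weak}}

Weak concavity was needed only to average the local models in Lemma~\ref{lem:round}. It is thus unnecessary when a single client performs phase~(ii), as \citet{xie} also observe. In the following example, two clients leave a valley on opposite sides and curve back, and their average is the point they started from.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Step 1: two paths.} For small $\lambda>0$ and $y=(u,v)\in\R^2$, let $g(y)=u+\frac12v^2e^{-\lambda u}$. The gradient ascent flow of $g+\lambda uv$ from the origin, with time variable $s$, is
\[
\dot u=1+\lambda v-\tfrac\lambda2v^2e^{-\lambda u},\qquad \dot v=\lambda u+ve^{-\lambda u}.
\]
At $\lambda=0$ the solution is $(s,0)$, so $\dot u\ge\frac12$ on $[0,1]$ for small $\lambda$. As long as $0\le u\le1/\lambda$, and provided $\lambda\le\frac13$, we have
\[
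v\ge0,\qquad \lambda u+v/3\le\dot v\le1+v,\qquad \dot u\le2-\lambda v^2/12 .
\]
During that time the solution cannot blow up, $v(1)\ge\lambda/4$, and for $s\ge1$,
\[
v(s)\ge\tfrac\lambda4e^{(s-1)/3},\qquad u(s)\le2s-\tfrac{\lambda^3}{128}\bigl(e^{2(s-1)/3}-1\bigr).
\]
For small $\lambda$, the last bound stays below $1/\lambda$ on $[1,\lambda^{-1/2}]$ and is negative at the right endpoint. Hence $u(\tau)=0$ for some $\tau\in(1,\lambda^{-1/2})$. The flow of $g-\lambda uv$ is the mirror image under $v\mapsto-v$, so the two endpoints at time $\tau$ average to the origin. Let $U$ be an open ball about the origin, of radius $R$, that contains both paths. Put $\delta=a/\tau\ge a\sqrt\lambda$.

\emph{Step 2: the instance.} Let $h(y)=\lambda uv\,\chi(y/R)$, where $\chi$ is a fixed smooth, compactly supported function equal to $1$ on the unit ball. Then $\|\nabla^2h\|\le C\lambda$ with $C$ independent of $R$, and $C\lambda\le2\delta$ for small $\lambda$. Fix such a $\lambda$.

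Apply the time-one flow of the vector field $(0,-\lambda uv/2)$ and then that of $(v^2/2,0)$. The first coordinate of the resulting map is $g$. Cutting off both fields outside a large ball gives a diffeomorphism of $\R^2$ whose first coordinate $\tilde g$ equals $g$ on $U$ and equals $u$ outside a compact set. In particular, $\tilde g$ is onto $\R$ and $\inf\|\nabla\tilde g\|>0$.

Let $J\supset g(U)$ be a compact interval. Choose a smooth concave $\psi$ with $\psi(r)=r$ on $J$, and with $\psi''=-1$ both near its maximizer $r^*\notin J$ and outside a compact set. Choose a smooth, compactly supported $\omega$ that vanishes on $J$ and equals $1$ near $r^*$. Choose $\nu>0$ with $\nu|\omega'|\le|\psi'|/2$. For $x\in\R$, set
\[
\Psi(x,r)=\psi(r)+\nu\,\omega(r)\sin x,\qquad f(x,y)=\Psi(x,\tilde g(y)),\qquad f_\pm=f\pm h .
\]
The two clients are equally likely, and have one sample each, with losses $f_\pm$.

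Since $\partial_r\Psi$ lies between $\psi'/2$ and $3\psi'/2$, we have $\Phi(x)=\psi(r^*)+\nu\sin x$ and $\Phi(x)-\Psi(x,r)\le\frac32(\psi(r^*)-\psi(r))$. The ratio $\psi'(r)^2/(\psi(r^*)-\psi(r))$ is positive and continuous for $r\ne r^*$, and tends to $2$ at $r^*$ and at $\pm\infty$. It is thus bounded away from zero. As $\inf\|\nabla\tilde g\|>0$, Assumption~\ref{as:pl} holds for some $\mu\in(0,\delta]$. The Hessians of $f_\pm$ are bounded, because $\nabla^2\Psi$ and $\nabla\tilde g$ are bounded and $\nabla^2\tilde g$ has compact support. This gives Assumption~\ref{as:smooth} for some $L\ge\delta$. Assumptions~\ref{as:var} and~\ref{as:sim} hold because $\nabla h$ is bounded and $\|\nabla^2h\|\le2\delta$.

\emph{Step 3: the run.} Take $z_0=0$, fix $T$, and let $K,S\to\infty$. Eventually $\gamma_t=\tau/K$ for all $t<T$. All limits below are in probability. By \eqref{eq:xi} and the variance bound on $e_t$, we have $m_t-\nabla f(z_t)\to0$ for each $t<T$.

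Suppose that $y_t\to0$. Since $\nabla h(0)=0$, the corrections $m_t-\nabla f_\pm(z_t)$ tend to zero. On $\R\times U$ the losses are $g\pm\lambda uv$, whatever the value of $x$. The local dual iterates are therefore Euler schemes for the two flows of Step~1, with vanishing step and vanishing perturbation, and they converge uniformly to the two paths. The share of each client type in $\cS_t$ tends to $\frac12$, so $y_{t+1}\to0$.

By induction, with probability tending to one, all dual iterates of the first $T$ rounds lie in $U$. On that event every primal gradient evaluated by the algorithm is zero, so every primal iterate equals $0$. Since $\Phi'(0)=\nu$, the claim follows.
\end{proof}

\end{document}
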